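# Sharp convergence rate of approximate optimal policies for smooth deterministic control problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast the policies produced by the finite difference schemes of Tang, Tran and Zhang approach the optimal policy of a deterministic control problem. We assume that the terminal cost is smooth and that the Hamiltonian is smooth and uniformly concave for the relevant momenta. Nothing is assumed about the singularities of the value function. In every dimension, we prove that the local $L^1$ error of the policy is $O(h^{1-\varepsilon})$ for every $\varepsilon>0$, uniformly in time. Examples for the semi-discrete scheme show that no prescribed subpolynomial factor can replace $h^{-\varepsilon}$. We also prove that one step of Richardson extrapolation approximates the value function with error $O(h^2|\log h|^3)$ in the local space-time $L^1$ norm. Both upper bounds hold for vanishing viscosity as well. In particular, under a strict CFL condition, the Lax–Friedrichs scheme for a one-dimensional conservation law with smooth flux $F$, $F''>0$, converges in $L^1$ with every order below one, for every smooth compactly supported datum.

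*Key words:* Hamilton–Jacobi–Bellman equations, monotone schemes, optimal policy, policy iteration, Richardson extrapolation.

## 1. Introduction

In most applications of optimal control, the object one needs is the feedback policy. Dynamic programming expresses it through the gradient of the value function $v$, which solves a Hamilton–Jacobi–Bellman equation. For deterministic problems this gradient develops discontinuities, called shocks, even when the data are smooth. The policy is therefore harder to approximate than the value.

Tang, Tran and Zhang [22] made policy iteration (PI) for such problems well-posed by using centered differences with mesh size $h$ and an artificial viscosity. They proved that PI converges exponentially for fixed $h$, and that its limit $v^h$ is within $O(\sqrt h)$ of $v$, the rate of Crandall and Lions [7]. For uniformly concave Hamiltonians they also obtained almost everywhere convergence of the policies, without a rate.

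Better estimates are available for values. First-order $L^1$ bounds were proved in [16, 1], and the uniform rate $\nu|\log\nu|$ for vanishing viscosity in [5, 6]. For gradients, interpolating such bounds with semi-concavity gives only the exponent $1/2$, which goes back to Kružkov; see [3]. In one dimension this is Kuznetsov's rate for conservation laws [14], and it cannot be improved for data of bounded variation [17]. First-order convergence, sometimes with a logarithm, is known for one-dimensional solutions with a prescribed finite shock structure [23, 21, 24, 20]. Asymptotic expansions and second-order methods are known inside the region where $v$ is smooth [10, 11, 19]. These results do not settle the case of general smooth data, which can produce infinitely many shocks even in one dimension [18].

In this paper we determine the rate for the policy in every dimension, for all smooth data with a uniformly concave Hamiltonian (assumptions (A1)–(A3) below). If $\alpha^h$ is the limit of PI and $\alpha_*$ is the optimal policy, then
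$$\sup_{t\in[0,T]}\int_{B_R}|\alpha^h(t,x)-\alpha_*(t,x)|\,dx\le C_\varepsilon R^dh^{1-\varepsilon}\qquad\text{for every }\varepsilon>0$$
(Theorem 4.2). The factor $h^{-\varepsilon}$ cannot be replaced by a power of $|\log h|$, or by any other prescribed subpolynomial function (Theorem 4.4). After integration in time the loss is only logarithmic, and $2v^{h/2}-v^h$ approximates $v$ in $L^1_{loc}$ to second order, up to logarithms, on regions that contain the shocks (Theorem 4.3). We prove corresponding bounds for the discrete space-time scheme (Theorem 5.1), for vanishing viscosity (Theorem 6.1), and for one-dimensional convex conservation laws (Theorem 6.2). We know of no earlier proof of these rates without a hypothesis on the singular set.

The proof compares $v^h$ with the first two terms of the classical expansion [10, 11] in widening tubes around optimal trajectories. The gradient error is at most $Ch|\log h|/r$, where $r$ is the initial radius of the tube. This is an analogue of the pointwise estimate of [20]. The main task is to show that $1/r$ is almost integrable, although the singular set may be very irregular.

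At a fixed time, we do this by approximating the characteristics by polynomials on small cubes and using real algebraic geometry. This device is due to Yomdin (see [26]), and polynomial approximation of data was used for conservation laws in [8]. For the time-integrated estimates we use an inequality of Glaeser type [12]. That argument is related to the study of cut loci in [13, 15].

Section 2 introduces the schemes, and Section 3 constructs the tubes. Sections 4 and 5 treat the two schemes. Section 6 gives the PDE consequences, and Section 7 lists open questions.

## 2. Setup and preliminary results

Let $A$ be a compact set of controls in a Euclidean space. The value function is
$$v(t,x):=\inf\Big\{\int_t^Tc(s,x(s),a(s))\,ds+q(x(T))\ :\ \dot x=f(s,x,a),\ x(t)=x\Big\},$$
where $a:[t,T]\to A$ is measurable. It is the viscosity solution of
$$\partial_tv+H(t,x,\nabla v)=0\ \text{ in }(0,T)\times\mathbb R^d,\qquad v(T,\cdot)=q,\tag{2.1}$$
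with $H(t,x,p):=\min_{a\in A}[c(t,x,a)+p\cdot f(t,x,a)]$. Our first two assumptions are those of [22].

- **(A1)** $c$, $f$ and $q$ are bounded and Lipschitz continuous.
- **(A2)** The minimum defining $H$ is attained at a unique point $\alpha(t,x,p)$, and $\alpha$ is Lipschitz continuous.

The optimal policy is $\alpha_*:=\alpha(t,x,\nabla v)$, defined for a.e. $x$. Under these assumptions, $v$ and the approximations below are Lipschitz in space, uniformly in the mesh size [22, Section 2]. Let $M$ bound their gradients and their difference gradients. We add:

- **(A3)** $q$ is smooth with bounded derivatives. For some $M'>M$ and $\theta>0$, $H$ is smooth with bounded derivatives on $[0,T]\times\mathbb R^d\times B_{M'}$, and $-H_{pp}\ge\theta I$ there.

This is the concavity condition of [22, Theorem 3.4], with more derivatives. It holds, for example, if $f=f_0(t,x)+a$ and $c=c_0(t,x)+|a|^2/2$, where $f_0,c_0,q\in C_b^\infty$ and $A$ is a large ball.

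We write $C$ and $\kappa$ for large and small positive constants. They may depend on the data, on $T$ and $N$, and on $\varepsilon$ when it appears, but not on $h$ or on the point considered. We write $a\asymp b$ if $\kappa b\le a\le Cb$. The symbol $\nabla$ denotes space derivatives, and $D$ denotes space-time derivatives. Throughout, $h$ is small, $R\ge1$, and
$$\ell:=|\log h|,\qquad \lambda:=h\ell .$$

### 2.1. Semi-discrete schemes

Fix $N\ge\max\{1,\|f\|_\infty/2\}$. Set
$$\nabla_i^h\varphi(x):=\frac{\varphi(x+he_i)-\varphi(x-he_i)}{2h},\qquad \Delta^h\varphi(x):=\sum_{i=1}^d\frac{\varphi(x+he_i)-2\varphi(x)+\varphi(x-he_i)}{h^2},$$
and $\mathcal H^h[\varphi]:=H(t,x,\nabla^h\varphi)+Nh\Delta^h\varphi$. Starting from a Lipschitz policy $\alpha_0$, PI solves
$$\partial_tv_n^h+c(t,x,\alpha_n)+\nabla^hv_n^h\cdot f(t,x,\alpha_n)+Nh\Delta^hv_n^h=0,\qquad v_n^h(T,\cdot)=q,$$
and sets $\alpha_{n+1}:=\alpha(t,x,\nabla^hv_n^h)$. The limit $v^h$ solves
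$$\partial_tv^h+\mathcal H^h[v^h]=0,\qquad v^h(T,\cdot)=q.\tag{2.2}$$
With $\alpha^h:=\alpha(t,x,\nabla^hv^h)$, [22, Theorem 3.2] states that
$$\sup_{t\in[0,T]}\int_{B_R}|\alpha_{n+1}-\alpha^h|^2\,dx\le C2^{-n}e^{C/h}R^d.\tag{2.3}$$
Since $2N\ge\|f\|_\infty$, the scheme is monotone:
$$(\varphi-\tilde\varphi)(x)\ge(\varphi-\tilde\varphi)(x\pm he_i)\ \text{ for all }i\quad\Longrightarrow\quad\mathcal H^h[\varphi](x)\le\mathcal H^h[\tilde\varphi](x).\tag{2.4}$$

We need two preliminary bounds. The first is from [22]. The second is a discrete counterpart of the estimate in [5, 6], with a Jacobian playing the role of the entropy used there.

**Lemma 2.1.** *Assume (A1)–(A3). Then $\nabla^2v^h\le CI$ and $|v^h-v|\le C\lambda$.*

*Proof.* Since $|\nabla^hv^h|\le M$, we may view (2.2) as an ODE in each space $C_b^k(\mathbb R^d)$. So $v^h$ is smooth, with bounded derivatives for fixed $h$. For a unit vector $e$, put $u:=\partial_e^2v^h$ and $\xi:=\nabla^h\partial_ev^h$. Then
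$$\partial_tu+H_p\cdot\nabla^hu+Nh\Delta^hu=-H_{ee}-2H_{pe}\cdot\xi-H_{pp}\xi\cdot\xi\ge-C,$$
and comparison gives $\nabla^2v^h\le K_0I$ for a constant $K_0$.

Touching $v^h$ from above by a paraboloid and using (2.4), we get $\partial_tv^h+H(t,x,\nabla v^h)\ge-Ch$. Integration along any controlled trajectory gives $v^h\le v+Ch$.

For the lower bound, let $g:=K_0|x|^2/2-v^h$, which is convex in $x$. Let $p^h(t,x)$ and $m(t,x)\ge0$ be the averages of $\nabla v^h$ and $\Delta g$ over $B_{3h}(x)$. As $|\nabla^2g|\le\Delta g$, Poincaré's inequality gives an affine function $l$, whose slope is the average of $\nabla g$, such that $|g-l|$ has average at most $Ch^2m$ on $B_{3h}(x)$. The interior gradient estimate for convex functions [9, Section 6.3] yields
$$\sup_{B_{2h}(x)}|\nabla v^h(t,\cdot)-p^h(t,x)|\le Ch(1+m(t,x)).\tag{2.5}$$
The same bound follows for $|\nabla^hv^h-p^h(t,x)|+h|\Delta^hv^h|$ on $B_h(x)$.

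The feedback $\alpha(t,x,p^h)$ produces the velocity $b^h:=H_p(t,x,p^h)$, and (A3) gives $\operatorname{div}b^h\ge\theta m-C$. Let $Y(s)$ be its trajectory starting from $(t,x)$. Its cost is at least $v(t,x)$, so
$$\begin{aligned}(v-v^h)(t,x)&\le\int_t^T\Big[H(s,Y,p^h)+b^h\cdot(\nabla v^h-p^h)-\mathcal H^h[v^h]\Big]ds\\&\le Ch\int_t^T(1+m(s,Y))\,ds\le C_1h\big(C+\log\det\nabla_xY(T)\big).\end{aligned}$$
The map $x\mapsto Y(T)$ is a diffeomorphism with bounded displacement. Hence the integral of $\exp((v-v^h)/(C_1h))$ over any unit ball is at most $C$. Since $v-v^h$ is Lipschitz, restricting this integral to a ball of radius $h$ gives $v-v^h\le Ch\ell$. ∎

We will often use the following consequence of semi-concavity. If $l$ is affine, then
$$\nabla^2u\le CI\ \text{ and }\ |u-l|\le E\ \text{ in }B_a(x)\quad\Longrightarrow\quad|\nabla u-\nabla l|\le 4E/a+Ca\ \text{ in }B_{a/2}(x).\tag{2.6}$$
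To see this, move a distance $a/2$ in the direction of $-\nabla(u-l)$.

### 2.2. Discrete space-time schemes

Let $0<\tau\le h/(2dN)$ and $\mathbb N_T^\tau:=\{T,T-\tau,\dots\}\cap[0,T]$. The limit $V=V^{\tau,h}$ of the fully discrete PI in [22] satisfies
$$V(t-\tau,\cdot)=\mathcal F_t(V(t,\cdot)),\qquad V(T,\cdot)=q,\qquad\text{where }\ \mathcal F_t(\varphi):=\varphi+\tau\mathcal H^h[\varphi].\tag{2.7}$$
We use this formula for all $x\in\mathbb R^d$. Its restriction to $h\mathbb Z^d$ is the usual scheme. The operator $\mathcal F_t$ commutes with adding constants and is nondecreasing in each value on its stencil.

**Lemma 2.2.** *Assume (A1)–(A3). Then $\nabla^2V\le CI$ and $|V-v|\le C\lambda$ on $\mathbb N_T^\tau\times\mathbb R^d$.*

*Proof.* Differentiating (2.7) twice shows, as before, that $\sup\partial_e^2V$ increases by at most $C\tau$ per step.

Let $x(\cdot)$ be a controlled trajectory. Apply $\mathcal F_t$ to a paraboloid touching $V(t,\cdot)$ from above at $x(t)$, and use $H\le c+p\cdot f$. This gives
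$$V(t-\tau,x(t-\tau))\le V(t,x(t))+\int_{t-\tau}^tc\,ds+Ch\tau .$$
Thus $V\le v+Ch$.

For the lower bound, define $p^h$ and $m$ on $(t-\tau,t]$ from $V(t,\cdot)$. Along the resulting trajectory $Y$, the running cost on this interval plus $V(t,Y(t))-V(t-\tau,Y(t-\tau))$ equals
$$\int_{t-\tau}^t\Big[H(s,Y,p^h)+b^h\cdot(\nabla V(t,Y)-p^h)-\mathcal H^h[V](t,Y(t-\tau))\Big]ds .$$
Since $|Y(s)-Y(t-\tau)|\le h$, (2.5) bounds the integrand by $Ch(1+m(s,Y))$. We conclude as in Lemma 2.1. ∎

## 3. Regularity of the value function

Assumptions (A1)–(A3) are in force in this section.

### 3.1. Characteristics

The solution $v$ depends only on the values of $H$ for $|p|\le M$. To define characteristics globally, we replace $H$ by $\chi(p)H-\Gamma(p)$. Here $\chi$ is a cut-off supported in $B_{M'}$ and equal to $1$ near $\overline B_M$. The function $\Gamma$ is smooth and convex, vanishes near $\overline B_M$, has bounded derivatives of order at least two, and has a large Hessian wherever $\chi\ne1$.

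The new Hamiltonian is uniformly concave, and $L(t,x,b):=\sup_p[H(t,x,p)-p\cdot b]$ has bounded second derivatives in $(x,b)$. By the classical theory [4, Chapter 6], $v(t,x)$ is the minimum of $\int_t^TL\,ds+q$ over curves starting from $(t,x)$. Every minimizer is one of the curves $X(\cdot,y)$ given by
$$\dot X=H_p(s,X,P),\qquad\dot P=-H_x(s,X,P),\qquad (X,P)(T,y)=(y,\nabla q(y)).$$
We call $y$ the *label*. Put
$$S(t,y):=q(y)+\int_t^TL(s,X,\dot X)\,ds,\qquad Z:=\nabla_yX,\qquad W:=\nabla_yP.$$
The functions $X-y$, $P$, $S$ and all their derivatives are bounded, and $\nabla_yS=Z^\top P$. Since the Hamiltonian flow is bi-Lipschitz,
$$|y-y'|\le C\big(|X(t,y)-X(t,y')|+|P(t,y)-P(t,y')|\big).\tag{3.1}$$

Let $\mu=\mu_1\le\dots\le\mu_d$ be the singular values of $Z$. The set of optimal labels at time $t$ is
$$\Omega_t:=\{y:S(t,y)=v(t,X(t,y))\}.$$
Fix $R_0$ with $|X-y|\le R_0-1$. We have $X(t,\Omega_t)=\mathbb R^d$ and $|\det Z|\le C\mu$. So for every Borel function $E\ge0$, the area formula gives
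$$\int_{B_1(x_0)}E(x)\,dx\le C\int_{\Omega_t\cap B_{R_0}(x_0)}E(X(t,y))\,\mu(t,y)\,dy.\tag{3.2}$$

For a large constant $K$, define
$$\Phi(t,x,y):=S(t,y)+P(t,y)\cdot(x-X(t,y))+K|x-X(t,y)|^2.$$

**Lemma 3.1.**

1. *We have $\Phi(t,x,y)\ge v(t,x)+|x-X(t,y)|^2$. Hence $v(t,x)=\min_y\Phi(t,x,y)$, and the minimizers are the labels $y\in\Omega_t$ with $X(t,y)=x$.*
2. *At a minimizer $y$, the smallest eigenvalue of $Q:=\nabla_y^2\Phi(t,x,y)$ is comparable to $\mu(t,y)$.*
3. *Let $y\in\Omega_t$, $s>t$ and $x=X(s,y)$. Then $y\in\Omega_s$, and*
$$\Phi(s,x,y')-v(s,x)\ge\kappa(s-t)|y'-y|^2\quad\text{for all }y',\tag{3.3}$$
$$\mu_i(s,y)\asymp\mu_i(t,y)+s-t\quad\text{for }1\le i\le d.\tag{3.4}$$

*Proof.* Translating the curve $X(\cdot,y)$ by $z$ changes its cost by $P(t,y)\cdot z+O(|z|^2)$. This proves (1).

Put $G:=2KZ-W$. Then $\nabla_y\Phi=G^\top(X-x)$, so $Q=G^\top Z$ at a minimizer. By (1), $Q\ge2Z^\top Z$. Thus $|Ge|\ge2|Ze|$ and $|We|\le(K+1)|Ge|$ for every vector $e$. By (3.1), $|Ge|\ge\kappa|e|$, and (2) follows.

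For (3), add $\frac{s'-t}{s-t}z$ to $X(s',y)$ for $s'\in[t,s]$. Dynamic programming and $y\in\Omega_t$ give
$$v(s,x+z)\ge S(s,y)+P(s,y)\cdot z-\frac{C|z|^2}{s-t}.$$
Taking $z=0$ shows that $y\in\Omega_s$. Now bound the left side by $\Phi(s,x+z,y')$ and optimize in $z$ to get
$$\Phi(s,x,y')-v(s,x)\ge\kappa(s-t)\big|P(s,y')-P(s,y)+2K(x-X(s,y'))\big|^2.$$
Together with (1) and (3.1), this is (3.3). By (2), it follows that $\mu(s,y)\ge\kappa(s-t)$. Each $\mu_i$ is also Lipschitz in time, which gives (3.4). ∎

Let $\mathcal R$ be the set of points $(t,x)$ at which the minimizer $y$ is unique and $\mu(t,y)>0$. By the implicit function theorem, $\mathcal R$ is relatively open, and the label and $v$ are smooth on it. There $\nabla v=P$ and $\nabla^2v=WZ^{-1}$. By Lemma 3.1(3), an optimal trajectory lies in $\mathcal R$ at all times after its initial time.

**Definition 3.2.** Fix $\beta\in(0,\frac12]$ and $C_0\ge1$. Let $y\in\Omega_t$, $\gamma(s):=X(s,y)$, $0<\delta\le\eta\le C_0$ and $\sigma>0$. For $s\in[t,T]$, put
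$$\delta_s:=\delta+s-t,\qquad\eta_s:=\eta+s-t,\qquad r_s:=\sigma\delta_s\eta_s^\beta .$$
The point $(t,\gamma(t))$ is *$(\delta,\eta,\sigma)$-regular* if $r_s\le\delta_s$ for all $s$, the tube
$$\mathcal T:=\{(s,x):t\le s\le T,\ |x-\gamma(s)|\le r_s\}$$
lies in $\mathcal R$, and
$$|\nabla^jv|\le C_0\,\eta_s^{-1}r_s^{2-j}\quad\text{in }\mathcal T,\qquad j=2,3,4.\tag{3.5}$$

In both propositions below, $C_0$ depends only on the data and on $\beta$.

### 3.2. Regularity at a fixed time

We use the following fact. Let $\{E_a\}$ be a family of subsets of $\mathbb R^d$ defined by a fixed first-order formula in polynomial inequalities, with a finite-dimensional real parameter $a$. Then there is $C$ such that
$$|\{y\in B:\operatorname{dist}(y,\partial E_a)\le\varrho\}|\le C\varrho\tag{3.6}$$
for all $a$, all unit balls $B$ and all $\varrho\le1$. Indeed, by the Tarski–Seidenberg theorem [2], $E_a$ is described by the signs of boundedly many polynomials of bounded degree. Its boundary lies in the zero sets of those that are not identically zero. For such zero sets, (3.6) is Wongkew's theorem [25].

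**Proposition 3.3.** *Let $\varepsilon\in(0,\frac12)$, $t\in[0,T]$ and $x_0\in\mathbb R^d$. For small $h$ there is a continuous function $\sigma:B_{R_0}(x_0)\to[0,1]$ such that*
$$|\{\sigma\le\varrho\}|\le Ch^{-2d\varepsilon}\varrho\quad\text{for }0<\varrho\le1,\tag{3.7}$$
*with the following property. If $y_0\in\Omega_t\cap B_{R_0}(x_0)$, $\sigma(y_0)\ge h$ and $\eta:=\mu(t,y_0)\ge h$, then $(t,X(t,y_0))$ is $(\eta,\eta,\kappa\sigma(y_0))$-regular with $\beta=\varepsilon$.*

*Proof.* We omit the time variable when it equals $t$.

*Step 1: the exceptional set.* Cover $B_{3R_0}(x_0)$ by $O(h^{-d\varepsilon})$ grid cubes of side $h^\varepsilon$, and fix an integer $n\ge(d+6)/\varepsilon$. Put
$$\Theta(y,y'):=\Phi(t,X(y),y')-S(y).$$
For cubes $I,I'$, let $\Theta_{I,I'}$ and $Z_I$ be Taylor polynomials of degree $n$ of $\Theta$ on $I\times I'$ and of $Z$ on $I$. Their errors are at most $h^6$. Let $\Sigma$ be the union of the boundaries of the cubes and of the sets
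$$\{y:\Theta_{I,I'}(y,y')\ge-h^6\text{ for all }y'\in I'\},\tag{3.8}$$
$$\{y:\text{the $i$-th singular value of }Z_I(y)\text{ is at least }2^kh\},\qquad1\le i\le d,\quad-1\le k\le C\ell.\tag{3.9}$$
There are $O(h^{-2d\varepsilon})$ sets in all. By (3.6), the function $\sigma:=\operatorname{dist}(\cdot,\Sigma)\le h^\varepsilon$ satisfies (3.7).

Take $y_0$ as in the statement, and write $\sigma=\sigma(y_0)$. The open ball $B_\sigma(y_0)$ lies in one cube $I$. Each of the sets above either contains this ball or is disjoint from it. From (3.9) we obtain
$$\mu_i(y)\asymp\mu_i(y_0)\ge h\qquad\text{for }y\in B_\sigma(y_0).\tag{3.10}$$
Since $y_0\in\Omega_t$, we have $\Theta(y_0,\cdot)\ge0$. So $y_0$ belongs to the set (3.8) for this $I$ and every $I'$. Therefore
$$\Theta(y,y')\ge-2h^6\qquad\text{for }y\in B_\sigma(y_0),\ y'\in B_{3R_0}(x_0).\tag{3.11}$$

*Step 2: nearly optimal labels are optimal.* Let $y\in B:=B_{\sigma/2}(y_0)$, and let $y'$ be any minimizer of $\Phi(t,X(y),\cdot)$. Then $X(y')=X(y)$, $y'\in B_{3R_0}(x_0)$ and $\Theta(y,y')\le0$. Move the first variable of $\Theta$ by $h^3$ in the direction of steepest descent. By (3.11),
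$$\big|Z(y)^\top(P(y')-P(y))\big|=|\nabla_y\Theta(y,y')|\le Ch^3.$$
Now (3.10) and (3.1) give $|y'-y|\le Ch^2$. Hence
$$0=|X(y')-X(y)|\ge(\kappa h-Ch^2)|y'-y|,$$
so $y'=y$. Thus $B\subset\Omega_t$, and $(s,X(s,y))\in\mathcal R$ for all $y\in B$ and $s\in[t,T]$.

*Step 3: derivative bounds.* Fix $s\in[t,T]$ and put $\mathsf D:=|\det Z(s,y_0)|\ge\kappa h^d$. By (3.4) and (3.10), on $B$ we have
$$|\det Z(s,\cdot)|\asymp\mathsf D,\qquad|Z(s,\cdot)^{-1}|\le C/\eta_s,\qquad|\operatorname{adj}Z(s,\cdot)|\le C\mathsf D/\eta_s.$$
Apply the interpolation inequality
$$\sigma^j\sup_B|\nabla^j\varphi|\le C\Big(\sup_B|\varphi|+\sigma^n\sup_B|\nabla^n\varphi|\Big)$$
to $\det Z$ and $\operatorname{adj}Z$. As $\sigma^n\le h^d$, we get $|\nabla_y^jZ^{-1}|\le C\eta_s^{-1}\sigma^{-j}$ for $j\le2$. Since $\nabla^2v=WZ^{-1}$ and $\nabla_x=Z^{-\top}\nabla_y$, it follows that
$$|\nabla^jv|\le C\eta_s^{-1}(\sigma\eta_s)^{2-j}\quad\text{on }X(s,B),\qquad j=2,3,4.$$
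Finally, lifting segments through the local diffeomorphism $X(s,\cdot)$ shows that $X(s,B)$ contains the ball of radius $\kappa\sigma\eta_s$ about $X(s,y_0)$. As $\eta_s^\varepsilon\le C$, the proposition follows. ∎

### 3.3. Regularity along optimal trajectories

The next result measures regularity by how far a trajectory can be extended backward while staying optimal.

**Proposition 3.4.** *Let $0<\delta\le t$ and $y\in\Omega_{t-\delta}$, and put $\eta:=\mu(t-\delta,y)+\delta$. Then $(t,X(t,y))$ is $(\delta,\eta,\kappa)$-regular with $\beta=1/2$.*

*Proof.* Fix $s\in[t,T]$ and $x=X(s,y)$. In this proof we write $\delta,\eta$ for $\delta_s,\eta_s$. Let
$$F(\xi):=\Phi(s,x,y+\xi)-v(s,x)\ge0 .$$
Its Hessian $Q$ at $0$ satisfies $Q\ge\kappa\eta I$ by Lemma 3.1. Put $\|\xi\|^2:=Q\xi\cdot\xi$, and let $F_3$ be the cubic Taylor term of $F$ at $0$. For a unit vector $e$, the inequalities $F(\pm\|e\|e)\ge0$ give $|F_3(e)|\le C\|e\|$. Hence
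$$|F_3(\xi)|\le C\|\xi\|\,|\xi|^2.\tag{3.12}$$

For $|z|,|\zeta|\le1$, consider
$$\tilde\Phi(z,\zeta):=\eta^{-2}\Big[\Phi\big(s,x+\eta^{3/2}z,\,y+\eta Q^{-1/2}\zeta\big)-v(s,x)-\eta^{3/2}P(s,y)\cdot z\Big].$$
Since $|\eta Q^{-1/2}|\le C\eta^{1/2}$, the derivative $\nabla_z^i\nabla_\zeta^j\tilde\Phi$ is bounded whenever $3i+j\ge4$. At the origin, $\tilde\Phi$ and its gradient vanish, $\nabla_\zeta^2\tilde\Phi=I$, and $\nabla_\zeta^3\tilde\Phi$ is bounded by (3.12). So all derivatives of $\tilde\Phi$ are bounded.

By the implicit function theorem there are $\kappa_1,\kappa_2>0$ with the following property. For $|z|\le\kappa_2$, the function $\tilde\Phi(z,\cdot)$ is uniformly convex on $|\zeta|\le\kappa_1$ and has an interior minimum there, and the minimum value has bounded derivatives in $z$.

To see when this minimum is global, we claim that
$$F(\xi)\ge\kappa\delta\eta^{1/2}|\xi|\qquad\text{if }\|\xi\|\ge\kappa_1\eta.\tag{3.13}$$
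If $|\xi|\le\kappa_3\eta^{1/2}$ with $\kappa_3$ small, then $|\xi|^2\le C\kappa_3\|\xi\|$. So (3.12) gives $F(\xi)\ge\|\xi\|^2/4\ge\kappa\eta^{3/2}|\xi|$, which suffices. If $|\xi|>\kappa_3\eta^{1/2}$, then (3.13) follows from (3.3).

By the definition of $\Phi$,
$$\Phi(s,x',y+\xi)-\Phi(s,x',y)\ge F(\xi)-C|x'-x||\xi|.$$
Thus, for $|x'-x|\le\kappa\delta\eta^{1/2}$ with $\kappa$ small, no minimizer has $\|\xi\|\ge\kappa_1\eta$. Consequently $(s,x')\in\mathcal R$ and $|\nabla^jv(s,x')|\le C\eta^{2-3j/2}$ for $j=2,3,4$. This implies (3.5). ∎

## 4. Analysis of semi-discrete schemes

### 4.1. A pointwise estimate

For $(t,x)\in\mathcal R$ with label $y$, define
$$w(t,x):=N\int_t^T\Delta v(s,X(s,y))\,ds,\tag{4.1}$$
and set $w:=0$ outside $\mathcal R$. With $b:=H_p(t,x,\nabla v)$, we have $(\partial_t+b\cdot\nabla)w=-N\Delta v$ in $\mathcal R$. By (3.4),
$$|w(t,X(t,y))|\le C\log\big(1+T/\mu(t,y)\big)\qquad\text{for }y\in\Omega_t.\tag{4.2}$$

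**Proposition 4.1.** *Assume (A1)–(A3). Let $(t,x)$ be $(\delta,\eta,\sigma)$-regular, and put $r:=r_t$ and $\rho:=r^2/\delta$. There are constants $C,C_*$, which also depend on $\beta$ and $C_0$, such that:*

1. *$|\nabla v^h(t,x')-\nabla v(t,x)|\le C\lambda/r$ for $|x'-x|\le\lambda/2$.*
2. *If $\rho\ge C_*\lambda$, then $|v^h-v-hw|(t,x')\le C\lambda^2/\rho$ for $|x'-x|\le\lambda$.*

*Proof.* We have $\rho\le r\le r_s\le\delta_s\le\eta_s\le C$. Moreover,
$$\frac{\eta_{s'}}{\eta_s}\le\frac{r_{s'}}{r_s}\quad\text{for }s'\ge s,\qquad\int_t^Tr_s^{-2}\,ds\le\frac1\rho.\tag{4.3}$$
By (2.1), the bounds (3.5) also hold for space-time derivatives, with a larger constant. In Steps 1–3 we assume $\rho\ge C_*\lambda$, with $C_*$ large.

*Step 1: a function that decreases along optimal trajectories.* Let $\mathcal X_{s,s'}$ be the flow of $b$ from time $s$ to time $s'\ge s$. It is the projection of the Hamiltonian flow. Hence
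$$\mathcal X_{s,s'}(x')=x'+(s'-s)\,\Xi_{s,s'}(x',\nabla v(s,x')),$$
where $\Xi_{s,s'}$ has bounded derivatives. So in $\mathcal T$,
$$|\nabla\mathcal X_{s,s'}-I|\le\frac{C(s'-s)}{\eta_s},\qquad|\nabla^2\mathcal X_{s,s'}|\le\frac{C(s'-s)}{\eta_sr_s}.\tag{4.4}$$
Put $\mathsf U_{s,s'}:=\nabla\mathcal X_{s,s'}(\gamma(s))$ and $z:=x'-\gamma(s)$, and define
$$\psi(s,x'):=\frac{|\mathsf U_{s,T}z|^2}{r_T^2}+\int_s^T\frac{|\mathsf U_{s,s'}z|^2}{\delta_{s'}r_{s'}^2}\,ds'.$$

We claim that $\psi\asymp|z|^2/r_s^2$. For the upper bound, use $|\mathsf U_{s,s'}|\le C\eta_{s'}/\eta_s$. The first term is controlled by (4.3). In the integral, $\eta_{s'}\asymp\eta_s$ when $s'-s\le\eta_s$, and $\delta_{s'}\asymp\eta_{s'}$ otherwise. The integral is therefore at most
$$\frac{C|z|^2}{\sigma^2}\Big(\eta_s^{-2\beta}\int_s^T\delta_{s'}^{-3}\,ds'+\eta_s^{-2}\int_s^T\eta_{s'}^{-1-2\beta}\,ds'\Big)\le\frac{C|z|^2}{r_s^2}.$$
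For the lower bound, (4.4) gives $|\mathsf U_{s,s'}z|\ge|z|/2$ when $s'-s\le\kappa\delta_s$. Use the first term if $T-s\le\kappa\delta_s$, and the integral otherwise.

Write $\psi=\Psi(s)z\cdot z$ and $\mathsf A:=\nabla b(s,\gamma(s))$. Then
$$\dot\Psi+\mathsf A^\top\Psi+\Psi\mathsf A=-\delta_s^{-1}r_s^{-2}I.$$
In $\mathcal T$ we have $|Db|\le C/\eta_s$ and $|D^2b|\le C/(\eta_sr_s)$. It follows that $|D^j\psi|\le Cr_s^{-j}$ in $\mathcal T$ for $j\le2$, and that
$$(\partial_s+b\cdot\nabla)\psi\le-\frac{|z|^2}{\delta_sr_s^2}+\frac{C|z|^3}{\eta_sr_s^3}.$$
Choose $\kappa_0$ so small that $\mathcal T':=\{\psi\le\kappa_0\}$ lies in $\{|z|\le r_s/2\}$ and the right side is negative on $\mathcal T'\setminus\{z=0\}$. Then the forward flow of $b$ preserves $\mathcal T'$.

*Step 2: bounds on $w$.* By (4.3) and (4.4), $|\nabla^j\mathcal X_{s,s'}|\le Cr_{s'}r_s^{-j}$ for $j=1,2$. The chain rule and (3.5) then give
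$$\big|\nabla^j[\Delta v(s',\mathcal X_{s,s'})]\big|\le C\eta_{s'}^{-1}r_s^{-j}\quad\text{in }\mathcal T',\qquad j=0,1,2.$$
Integrate in $s'$ and use $\eta\ge h$. Time derivatives of $w$ are recovered from its transport equation. We obtain
$$|D^j(hw)|\le C\lambda r_s^{-j}\quad\text{in }\mathcal T',\qquad j=0,1,2.\tag{4.5}$$

*Step 3: barriers.* In $\mathcal T'$, define
$$\varphi^\pm:=hw\pm C_1\lambda\psi,\qquad U^\pm:=v+\varphi^\pm\pm C_2\lambda^2\int_s^Tr_{s'}^{-2}\,ds'.$$
By Lemma 2.1 and (4.5), we can fix $C_1$ so that $U^-\le v^h\le U^+$ wherever $\psi\ge\kappa_0/2$. These inequalities also hold at $s=T$.

Since $r_s\ge C_*\lambda$, the stencil of every point with $\psi<\kappa_0/2$ lies in $\mathcal T'$. At such a point,
$$|\nabla^hv-\nabla v|+h|\Delta^hv-\Delta v|+|\nabla^h\varphi^\pm-\nabla\varphi^\pm|+h|\Delta^h\varphi^\pm|\le C\lambda^2r_s^{-2},$$
and $|\nabla^hU^\pm-\nabla v|\le C\lambda/r_s$, which is small. Expanding $H$ about $\nabla v$ and using the equations for $v$ and $w$, we get
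$$\partial_sU^\pm+\mathcal H^h[U^\pm]=\pm C_1\lambda(\partial_s+b\cdot\nabla)\psi\mp C_2\lambda^2r_s^{-2}+O(\lambda^2r_s^{-2}).\tag{4.6}$$
The last term does not depend on $C_2$. For large $C_2$, (4.6) is negative for $U^+$ and positive for $U^-$.

Suppose $v^h-U^+$ has a positive maximum on the compact set $\mathcal T'$. It is attained where $s<T$ and $\psi<\kappa_0/2$. At that point $\partial_sv^h\le\partial_sU^+$, and $\mathcal H^h[v^h]\le\mathcal H^h[U^+]$ by (2.4). This contradicts (2.2) and (4.6). The same argument applies to $U^--v^h$. By (4.3),
$$|v^h-v-hw|(t,x+z)\le C\lambda|z|^2/r^2+C\lambda^2/\rho\qquad\text{for }|z|\le\kappa r.$$
Put $a:=\lambda r/\rho=\lambda\delta/r$, so that $\lambda\le a\le\kappa r$. On $B_a(x)$ the right side is at most $C\lambda^2/\rho$. This proves (2).

*Step 4: the gradient.* Suppose first that $\rho\ge C_*\lambda$. By Step 3, (3.5) and (4.5), on $B_a(x)$ the function $v^h(t,\cdot)$ differs from an affine function of slope $\nabla v(t,x)$ by at most
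$$C\big(\lambda^2/\rho+\lambda a/r+a^2/\eta\big)\le Ca\lambda/r.$$
Since $a\le C\lambda/r$, (2.6) gives (1).

Suppose next that $\rho<C_*\lambda$. If $r\le\lambda$, then (1) follows from the gradient bound $M$. Otherwise we apply (2.6) on $B_r(x)$. By Lemma 2.1, the distance from an affine function of slope $\nabla v(t,x)$ is at most $C(\lambda+r^2/\eta)\le C\lambda$ there. Since $r^2\le C\lambda$, we again get (1). ∎

### 4.2. Convergence of the policy

**Theorem 4.2.** *Assume (A1)–(A3). For every $\varepsilon>0$ there is $C_\varepsilon$ such that*
$$\sup_{t\in[0,T]}\int_{B_R}\Big(|\nabla^hv^h-\nabla v|+|\alpha^h-\alpha_*|\Big)(t,x)\,dx\le C_\varepsilon R^dh^{1-\varepsilon}.$$
*In particular, the policies of PI satisfy*
$$\sup_{t\in[0,T]}\int_{B_R}|\alpha_{n+1}-\alpha_*|\,dx\le R^d\big(C_\varepsilon h^{1-\varepsilon}+C2^{-n/2}e^{C/h}\big).$$

*Proof.* By (A2) and (2.3), it suffices to estimate $E:=|\nabla^hv^h-\nabla v|\le2M$ on an arbitrary unit ball $B_1(x_0)$. We use (3.2) and the function $\sigma$ of Proposition 3.3.

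The labels with $\mu<h$ contribute at most $Ch$. By (3.7), those with $\sigma<h$ contribute at most $Ch^{1-2d\varepsilon}$.

For the other labels, Proposition 4.1(1) applies with $r=\kappa\sigma\mu^{1+\varepsilon}$. Each $\nabla_i^hv^h$ is an average of $\partial_iv^h$ over a segment of length $2h$, so
$$E\mu\le C\lambda\mu/r\le C\lambda h^{-\varepsilon}/\sigma .$$
Summing (3.7) over dyadic values of $\varrho$ gives
$$\int_{\{\sigma\ge h\}}\frac{dy}{\sigma(y)}\le Ch^{-2d\varepsilon}\ell.\tag{4.7}$$
Hence $\int_{B_1(x_0)}E\,dx\le Ch^{1-(2d+1)\varepsilon}\ell^2$, uniformly in $t$ and $x_0$. Since $\varepsilon$ is arbitrary, the theorem follows. ∎

### 4.3. Error expansion and extrapolation

**Theorem 4.3.** *Assume (A1)–(A3), and let $w$ be given by (4.1). Then*
$$\int_0^T\!\!\int_{B_R}\Big(|\nabla^hv^h-\nabla v|+|\alpha^h-\alpha_*|\Big)dx\,dt\le CR^dh|\log h|^2,$$
$$\int_0^T\!\!\int_{B_R}\Big(|v^h-v-hw|+|2v^{h/2}-v^h-v|\Big)dx\,dt\le CR^dh^2|\log h|^3.$$
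*Moreover, for every $\varepsilon>0$,*
$$\sup_{t\in[0,T]}\int_{B_R}|2v^{h/2}-v^h-v|\,dx\le C_\varepsilon R^dh^{3/2-\varepsilon}.$$

*Proof.* Since $w$ does not depend on $h$, it suffices to estimate $E$ as above and $E':=|v^h-v-hw|$. By Lemma 2.1 and (4.2), $E'\mu\le C\lambda$ for every optimal label. At a regular point with $\eta\ge h$, (3.5) gives $h|w|\le C\lambda$. At such a point, Lemma 2.1 and Proposition 4.1(2) yield
$$E'\le C\min\{\lambda,\lambda^2/\rho\}.\tag{4.8}$$

Let $t_*(y):=\min\{t\in[0,T]:y\in\Omega_t\}$, so that $y\in\Omega_t$ exactly when $\delta:=t-t_*(y)\ge0$. If $\delta\ge\lambda$, Proposition 3.4 applies, with
$$r\asymp\delta\eta^{1/2},\qquad\rho\asymp\delta\eta,\qquad\mu(t,y)\asymp\eta .$$
Therefore, for all $\delta\ge0$,
$$E\mu\le C\min\{1,\lambda/\delta\},\qquad E'\mu\le C\lambda\min\{1,\lambda/\delta\}.\tag{4.9}$$
Insert these bounds in (3.2), and integrate in $t$ before integrating in $y$. As $\int_0^T\min\{1,\lambda/\delta\}\,d\delta\le C\lambda\ell$, we obtain the first two estimates.

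For the last estimate, use Proposition 3.3. The labels with $\mu<h$ or $\sigma<h$ contribute at most $C\lambda h^{1-2d\varepsilon}$, by Lemma 2.1, (4.2) and (3.7). For the others, $\rho\asymp\sigma^2\mu^{1+2\varepsilon}$, and (4.8) gives
$$E'\mu\le C\lambda^{3/2}\mu\rho^{-1/2}\le C\lambda^{3/2}/\sigma .$$
We conclude by (4.7). ∎

### 4.4. Sharpness

The loss in Theorem 4.2 comes from the fact that many weak shocks can be born at the same time.

**Theorem 4.4.** *Let $\omega:(0,1)\to[1,\infty)$ satisfy $\log\omega(h)/|\log h|\to0$ as $h\to0$. There is a problem satisfying (A1)–(A3), with $d=T=1$, $f=a$ and $c=a^2/2$, such that for some $R$,*
$$\limsup_{h\to0}\frac1{h\,\omega(h)}\int_{-R}^R|\alpha^h(0,x)-\alpha_*(0,x)|\,dx=\infty.$$

*Proof.* Choose $h_k\downarrow0$ and negative integer powers of two $\zeta_k$ such that
$$h_k^{1/(10k)}\le\zeta_k\le\big(4^k\omega(h_k)|\log h_k|\big)^{-3}.$$
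Let $\chi\ge0$ be smooth and $1$-periodic, with mean $1$, and vanishing on $[-\frac14,\frac14]$. Define
$$g(y):=h_k^{1/2}\zeta_k^{-1}\chi(y/\zeta_k)\qquad\text{for }y\in[2^{-k},2^{1-k}],\ k\ge1.$$
On the $k$-th interval, $|g^{(j)}|\le C_j\zeta_k^{5k-1-j}$. So $g$ is smooth on $[0,1]$, is flat at both ends, and has integral less than $1$. Extend it to a smooth nonnegative $2$-periodic function with mean $1$, and let $q$ be periodic with $q''=g-1$. Take $A=[-a_0,a_0]$ with $a_0>\|q'\|_\infty$. Then $H=-p^2/2$ and $\alpha=-p$ for $|p|\le a_0$, and (A1)–(A3) hold.

The map $X(0,y)=y+q'(y)$ is nondecreasing. If $y(x)$ is its generalized inverse, the Hopf–Lax formula gives $\partial_xv(0,x)=x-y(x)$.

Fix a large $k$, and write $h=h_k$ and $\zeta=\zeta_k$, so that $\sqrt h\le\zeta^5$. Consider the points $x_i:=X(0,i\zeta)$, for integers $i$ with $i\zeta\in[2^{-k}+3\zeta,\,2^{1-k}-3\zeta]$. There are at least $2^{-k-1}/\zeta$ of them, spaced $\sqrt h$ apart in a fixed bounded interval. At each $x_i$, the function $y(\cdot)$ jumps by at least $\zeta/2$. With $\bar p:=q'(i\zeta)$, we have $|\partial_xv(0,\cdot)-\bar p|\le4\zeta$ on $B_{2\sqrt h}(x_i)$.

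We show that the scheme spreads each jump over many cells. Put $m:=\zeta^{-2/3}\ge\ell$. For $t\le mh$, Lemma 2.1 gives $|v^h(t,\cdot)-v(0,\cdot)|\le Cmh\le\zeta\sqrt h$. By (2.6), the bounded function $u:=\nabla^hv^h-\bar p$ satisfies $|u|\le C\zeta$ on $[0,mh]\times B_{\sqrt h/2}(x_i)$. It solves
$$\partial_tu+(Nh\Delta^h-\bar p\,\nabla^h)u=\tfrac12\nabla^h(u^2).$$

The operator in parentheses generates a random walk with jumps $\pm h$ at rates $(N\mp\bar p/2)/h$. Up to time $mh$, the number of jumps in one of the two directions is Poisson with mean at least $Nm$. So the law at time $mh$ differs from its translate by $h$ by at most $Cm^{-1/2}$ in total variation. By Markov's inequality, the walk travels farther than $\sqrt h/8$ with probability at most $Cm\sqrt h\le C\zeta^4$. Duhamel's formula therefore gives
$$|u(0,x+h)-u(0,x)|\le C\big(\zeta m^{-1/2}+m\zeta^2\big)\le C\zeta^{4/3}\qquad\text{for }|x-x_i|\le\sqrt h/4.$$

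Let $n:=\lfloor\kappa\zeta^{-1/3}\rfloor$ with $\kappa$ small, and let $x\in(x_i-nh,x_i)$. Between $x$ and $x+nh$, the function $\nabla^hv^h(0,\cdot)$ changes by at most $\zeta/8$, while $\partial_xv(0,\cdot)$ changes by at least $\zeta/2-nh\ge3\zeta/8$. Hence the $L^1$ error on $B_{nh}(x_i)$ is at least $nh\zeta/4$. Summing over $i$, the total error is at least
$$\kappa2^{-k}\zeta^{-1/3}h\ge\kappa2^kh\,\omega(h).\qquad∎$$

## 5. Analysis of discrete space-time schemes

The main estimates hold for (2.7) on a single lattice. Let $[x]$ denote a point of $h\mathbb Z^d$ nearest to $x$.

**Theorem 5.1.** *Assume (A1)–(A3) and $0<\tau\le h/(2dN)$. Then for every $\varepsilon>0$,*
$$\max_{t\in\mathbb N_T^\tau}\int_{B_R}\big|\nabla^hV^{\tau,h}(t,[x])-\nabla v(t,x)\big|\,dx\le C_\varepsilon R^dh^{1-\varepsilon}.$$
*The same bound holds for the policy error $|\alpha(t,[x],\nabla^hV^{\tau,h}(t,[x]))-\alpha_*(t,x)|$. Moreover,*
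$$\tau h^d\sum_{t\in\mathbb N_T^\tau}\ \sum_{x\in h\mathbb Z^d\cap B_R}\big|2V^{\tau/2,h/2}-V^{\tau,h}-v\big|(t,x)\le CR^dh^2|\log h|^3.$$

*Proof.* We first check that Proposition 4.1 holds for $V=V^{\tau,h}$ and $t\in\mathbb N_T^\tau$, with (4.1) replaced by
$$w(t,x):=\int_t^T\Big(N\Delta v-\frac\tau{2h}\partial_t^2v\Big)(s,X(s,y))\,ds.$$
Steps 1, 2 and 4 are unchanged, since (3.5) holds for space-time derivatives and Lemma 2.2 replaces Lemma 2.1.

In Step 3, let $\partial_t^\tau$ be the backward difference quotient. The radius $r_s$ changes by at most a bounded factor over one time step. Hence
$$\partial_t^\tau v=\partial_tv-\tfrac\tau2\partial_t^2v+O(\lambda^2r_s^{-2}),\qquad\partial_t^\tau\varphi^\pm=\partial_t\varphi^\pm+O(\lambda^2r_s^{-2}).$$
Also, $\partial_t^\tau\int_s^Tr_{s'}^{-2}\,ds'\le-r_s^{-2}$. The new term in $w$ cancels $-\frac\tau2\partial_t^2v$.

Let $s\in\mathbb N_T^\tau\cap[t,T)$ and $\psi(s,x')<\kappa_0/2$. Then $[s,s+\tau]\times\overline B_h(x')\subset\mathcal T'$, and the computation (4.6) gives
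$$\mathcal F_{s+\tau}(U^+(s+\tau,\cdot))(x')<U^+(s,x'),\qquad\mathcal F_{s+\tau}(U^-(s+\tau,\cdot))(x')>U^-(s,x').$$
By monotonicity and backward induction, $U^-\le V\le U^+$ on the time levels of $\mathcal T'$. This completes Step 3.

Proposition 4.1(1) covers the stencil of $[x]$, because $\lambda/h\to\infty$. So the proof of Theorem 4.2 gives the first two claims.

The function $w$ is the same for $(\tau,h)$ and $(\tau/2,h/2)$. At a regular point $(t,x)$, the extrapolation error at $(t,[x])$ therefore obeys (4.8), and at every point it is at most $C\lambda$. So it satisfies the second bound in (4.9). Finally, for each label $y$,
$$\tau\sum_{t\in\mathbb N_T^\tau,\ t\ge t_*(y)}\min\Big\{1,\frac{\lambda}{t-t_*(y)}\Big\}\le\tau+C\lambda\ell .$$
Summing (3.2) over the time levels proves the last claim. ∎

## 6. Generalization: a PDE perspective

The proof also applies to the viscous equation
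$$\partial_tv^\nu+H(t,x,\nabla v^\nu)+\nu\Delta v^\nu=0,\qquad v^\nu(T,\cdot)=q.$$
Here we take $M$ in (A3) to be the standard bound on $|\nabla v^\nu|$, which is uniform in $\nu$.

**Theorem 6.1.** *Assume (A1)–(A3), and define $w$ by (4.1) with $N=1$. For every $\varepsilon>0$ and small $\nu$,*
$$\sup_{t\in[0,T]}\int_{B_R}|\nabla v^\nu-\nabla v|\,dx\le C_\varepsilon R^d\nu^{1-\varepsilon},\qquad\int_0^T\!\!\int_{B_R}|v^\nu-v-\nu w|\,dx\,dt\le CR^d\nu^2|\log\nu|^3.$$

*Proof.* By parabolic regularity, $v^\nu$ is smooth with bounded derivatives for fixed $\nu$. Set $h=\nu$ and $N=1$, and replace $\nabla^h,\Delta^h$ by $\nabla,\Delta$. The conclusion of (2.4) then holds at every local maximum of $\varphi-\tilde\varphi$. In Lemma 2.1, take $p^h=\nabla v^\nu$ and $m=\Delta g$, without averaging. The integrand in the lower bound becomes $-\nu\Delta v^\nu\le\nu m$, so (2.5) is not needed. The proofs of Proposition 4.1 and Theorems 4.2 and 4.3 apply as written. ∎

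In one dimension, Theorem 5.1 becomes a statement about the conservation law $\partial_tu+\partial_xF(u)=0$ with $u(0,\cdot)=u_0$. Consider the Lax–Friedrichs scheme
$$U_j^{n+1}=\frac{U_{j+1}^n+U_{j-1}^n}2-\frac\tau{2h}\big(F(U_{j+1}^n)-F(U_{j-1}^n)\big),\qquad U_j^0=\frac1{2h}\int_{(j-1)h}^{(j+1)h}u_0\,dx.$$
Let $U^n(x):=U_j^n$ when $[x]=jh$.

**Theorem 6.2.** *Let $F\in C^\infty(\mathbb R)$ with $F''>0$, let $u_0\in C_c^\infty(\mathbb R)$, and let $u$ be the entropy solution. Fix the ratio $\tau/h$ so that $\frac\tau h\max_{|p|\le\|u_0\|_\infty}|F'(p)|<1$. Then for all $T,\varepsilon>0$,*
$$\max_{n\tau\le T}\|U^n-u(n\tau,\cdot)\|_{L^1(\mathbb R)}\le C_\varepsilon h^{1-\varepsilon}.$$

*Proof.* After rescaling time we may assume $\tau/h=1/2$, and we take $N=1$. Let $M=\|u_0\|_\infty$, and choose $M'>M$ so that $|F'|\le2$ on $[-M',M']$. Set
$$A=F'([-M',M']),\qquad f=-a,\qquad c=F^*(a),\qquad q(x)=\int_{-\infty}^xu_0,$$
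where $F^*$ is the Legendre transform. Then $H=-F$ on $[-M',M']$, and (A1)–(A3) hold. We have $u(t,\cdot)=\partial_xv(T-t,\cdot)$, and applying $\nabla^h$ to (2.7) gives $U_j^n=\nabla^hV(T-n\tau,jh)$. Both $u$ and $U^n$ are supported in a fixed bounded interval, so Theorem 5.1 applies. ∎

## 7. Conclusion

For smooth data and a uniformly concave Hamiltonian, the policies of the schemes in [22] converge in $L^\infty_tL^1_{x,loc}$ with every order below one, whatever the singularities of the value function. For the semi-discrete scheme, no bound of the form $Ch\,\omega(h)$ with a fixed subpolynomial $\omega$ holds for all such data. After integration in time the loss is logarithmic, and extrapolation of two monotone approximations is second order up to logarithms.

Some questions remain. We do not know whether the logarithms in Theorem 4.3 are necessary, or whether the exponent $3/2$ there is optimal. Uniform concavity is used in Lemma 2.1 and in (3.3), so underactuated systems and active control constraints are not covered. Finally, our barriers use the smoothness of the numerical Hamiltonian, and schemes such as Godunov's would need a further argument.
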